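# Convex families of complementarity problems with few solutions and a derivative free algorithm with few evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems on a box in $\mathbb R^n$ whose mapping can only be evaluated and belongs to a known convex family of uniformly Lipschitz mappings. Suppose that every member has at most $m$ solutions, and that this bound survives small Lipschitz perturbations. We show that an $\varepsilon$-solution can then be found with $O(mn^2\log(1/\varepsilon))$ evaluations, where the Lipschitz constant, the size of the box and the perturbation margin enter only through the logarithm. No monotonicity or contraction property is assumed. Convexity cannot be omitted, and the exponent of $m$ cannot be lowered. For every convex family of uniformly Lipschitz $P_0$-functions, $O(n^3\log(1/\varepsilon))$ evaluations suffice without the perturbation assumption. These bounds count evaluations, not running time. We also show that the generalized Fischer–Burmeister merit functions have derivative free descent directions for a compact set of Jacobians exactly when its convex hull consists of $P_0$-matrices.

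*MSC:* 90C33, 90C56, 65K10, 68Q25

*Keywords:* Complementarity problem; $P_0$-function; Merit function; Derivative free algorithm; Evaluation complexity

## 1. Introduction

Complementarity problems describe equilibria in economics and engineering [10], and in many such models the mapping is available only through its values. Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Its version on the box $B:=[0,R]^n$ is

$$x=\Pi_B(x-F(x)), \tag{1.2}$$

where $\Pi_B$ is the Euclidean projection. The two problems have the same solutions in $[0,R)^n$.

Hu, Huang and Chen [16] introduced, for $p>1$ and $\theta\in(0,1]$, the functions

$$\phi_{\theta p}(a,b):=\sqrt[p]{\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p}-a-b,\qquad \Psi_{\theta p}(x):=\frac12\sum_{i=1}^n\phi_{\theta p}^2(x_i,F_i(x)).$$

They showed that every stationary point of $\Psi_{\theta p}$ solves (1.1) when $F$ is a $P_0$-function, extending a result of [11]. The convergence of their derivative free algorithm, however, is proved only for strongly monotone $F$. Related derivative free methods [2,19,21] also rest on monotonicity.

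A similar restriction appears in the study of evaluation complexity. For general Lipschitz mappings, exponentially many evaluations are needed [3,15]. Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are known for monotone mappings [18], under the Minty condition [1], and for contractions in the maximum norm [4] or an $\ell_p$-norm [14]. Polynomial time algorithms for $\ell_p$-contractions have appeared recently [7,22]. Each of these results uses a particular inequality to decide which points an evaluation excludes.

**Definition 1.1.** For $x\in B$ and $y\in\mathbb R^n$, let $r(x,y):=\|x-\Pi_B(x-y)\|_\infty$. A point $x\in B$ is an *$\varepsilon$-solution* of $F$ if $r(x,F(x))\le\varepsilon$, and a *solution* of $F$ if it solves (1.2). A family $\mathcal F$ of mappings is *convex* if $\lambda F+(1-\lambda)G\in\mathcal F$ for all $F,G\in\mathcal F$ and $\lambda\in[0,1]$.

The monotone mappings form a convex family, and so do the contractions for a fixed norm. The $P_0$-functions do not. This leads to two questions.

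*Do derivative free methods need monotonicity, or only a family that is closed under averaging? Can they succeed with few evaluations when the solution is not unique?*

Our main result (Theorems 4.1 and 5.1) answers both. Let $\mathcal F$ be a known convex family of $L$-Lipschitz mappings on $B$, and let $0<\delta\le1$. Suppose that every member has at most $m$ solutions, even after adding a $\delta$-Lipschitz mapping bounded by $\delta R$. Then, for $0<\varepsilon\le R$, a deterministic algorithm finds an $\varepsilon$-solution of any $F\in\mathcal F$ with

$$O\Big(m\,n^2\log\frac{(2+L)R}{\delta\varepsilon}\Big) \tag{1.3}$$

evaluations. Thus a convex family can be hard only if some member has many well separated approximate solutions.

Next, we deduce that every convex family of $L$-Lipschitz $P_0$-functions can be solved on $B$ with $O(n^3\log((2+L)R/\varepsilon))$ evaluations (Theorem 5.2). This covers the NCP itself when its solution set is nonempty and lies in $[0,R)^n$ and $\varepsilon$ is small enough. To our knowledge, no polynomial bound was available for arbitrary convex families of $P_0$-functions, or in terms of the number of solutions.

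Finally, we show that convexity also governs descent on the merit function. If the Jacobian is only known to lie in a compact set, then $\Psi_{\theta p}$ has derivative free descent directions if and only if the convex hull of that set consists of $P_0$-matrices (Theorem 3.1).

As in [4,14], the bound (1.3) counts evaluations only, and the work between evaluations is not polynomially bounded. From those papers we take the idea of using Brouwer's theorem to find a point at which every answer is informative. Counting the surviving hypotheses is the halving method of learning theory [17]. The new step is to use as hypotheses the maximal lists of points that could be solutions simultaneously. Convexity and maximality then replace the inequalities used in earlier work.

Section 2 bounds the number of approximate solutions in several families. Section 3 treats the merit function. Section 4 contains the algorithm and the main theorem, Section 5 gives its consequences and limits, and Section 6 concludes.

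We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Lipschitz constants refer to the maximum norm, except in Section 3. The Jacobian of $F$ is $F'$, the identity is $I$, and $\operatorname{conv}$ denotes the convex hull. Constants in $O(\cdot)$ are absolute unless $n$ is said to be fixed.

## 2. Properties of convex families

In this section we give examples of convex families and estimate how far apart approximate solutions can be.

**Definition 2.1.** Let $F:B\to\mathbb R^n$.

- $F$ is a *$P_0$-function* if for all $x\ne x'$ there is an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$.
- $F$ is a *uniform $P$-function* with modulus $\mu>0$ if $\max_i(x_i-x_i')(F_i(x)-F_i(x'))\ge\mu\|x-x'\|^2$ for all $x,x'$.

A matrix is a $P_0$-matrix ($P$-matrix) if all its principal minors are nonnegative (positive). Equivalently, for every $v\ne0$ there is an $i$ with $v_i\ne0$ and $v_i(Mv)_i\ge0$ (respectively $>0$) [6, Sections 3.3 and 3.4].

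**Example 2.1.** The following are convex families of $P_0$-functions.

(a) The monotone mappings.

(b) The mappings $I-T$, where $T$ is nonexpansive in a fixed $\ell_p$-norm.

(c) The mappings $Mg(x)+h(x)$, where $M$ is a fixed $P_0$-matrix and $g_i,h_i$ are nondecreasing functions of $x_i$. Here $F(x)-F(x')=(MD_1+D_2)(x-x')$ with nonnegative diagonal $D_1,D_2$.

(d) The $C^1$ mappings whose Jacobian stays in a fixed closed convex set of $P_0$-matrices. One such set consists of the matrices

$$\begin{pmatrix}a_1&b_1&0\\0&a_2&b_2\\b_3&0&a_3\end{pmatrix},\qquad a_i,b_i\ge0.$$

Its member $M$ with $a_i=1$, $b_i=3$ has eigenvalues with real part $-1/2$. Hence $M$ is not monotone, and $I-tM$ is not nonexpansive in any norm for any $t>0$.

**Proposition 2.1.** *Let $x,x'\in B$, $y,y'\in\mathbb R^n$ and $\eta\ge0$.*

(i) *$|r(x,y)-r(x',y')|\le\|x-x'\|+\|y-y'\|$.*

(ii) *The set $\{y:r(x,y)\le\eta\}$ is convex.*

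(iii) *If $r(x,y)\le\eta$, $r(x',y')\le\eta$ and $|x_i-x_i'|>\eta$, then $\operatorname{sgn}(x_i-x_i')(y_i-y_i')\le2\eta$.*

(iv) *Every continuous mapping $B\to\mathbb R^n$ has a solution.*

**Proof.** The $i$th component of $x-\Pi_B(x-y)$ is the median of $x_i-R$, $y_i$ and $x_i$. This gives (i). It also shows that $r(x,y)\le\eta$ if and only if, for every $i$,

$$x_i>\eta\ \Rightarrow\ y_i\le\eta,\qquad\text{and}\qquad x_i<R-\eta\ \Rightarrow\ y_i\ge-\eta.$$

This gives (ii). For (iii), assume by symmetry that $x_i>x_i'+\eta$. Then $x_i>\eta$ and $x_i'<R-\eta$, so $y_i-y_i'\le2\eta$. Part (iv) is Brouwer's theorem applied to (1.2). □

**Definition 2.2.** A family is *of type $(m,\eta,\rho)$* if none of its members has $m+1$ $\eta$-solutions whose pairwise distances all exceed $\rho$.

**Proposition 2.2.** *Let $\mathcal F$ consist of $L$-Lipschitz mappings and let $0<\delta\le1$. Suppose that*

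(S) *$F+H$ has at most $m$ solutions whenever $F\in\mathcal F$ and $H$ is $\delta$-Lipschitz with $\sup_B\|H\|\le\delta R$.*

*Then $\mathcal F$ is of type $(m,\eta,\rho)$ for $0<\rho\le R$ and $\eta=\delta\rho/(4(1+L))$.*

**Proof.** Suppose that $z^0,\dots,z^m$ are $\eta$-solutions of $F\in\mathcal F$ with pairwise distances above $\rho$. Put

$$\hat z^j:=\Pi_B(z^j-F(z^j)),\qquad q^j:=F(z^j)-F(\hat z^j)+\hat z^j-z^j.$$

Since $\|\hat z^j-z^j\|\le\eta\le\rho/4$, the points $\hat z^j$ have pairwise distances above $\rho/2$. Also $\|q^j\|\le(1+L)\eta=\delta\rho/4$. Hence $\hat z^j\mapsto q^j$ is $\delta$-Lipschitz.

Extend this map to $B$ by $H_i(x):=\min_j(q^j_i+\delta\|x-\hat z^j\|)$, truncated to $[-\delta R,\delta R]$. Then $\hat z^j-(F+H)(\hat z^j)=z^j-F(z^j)$, so every $\hat z^j$ is a solution of $F+H$. This contradicts (S). □

**Proposition 2.3.** *Let $F$ be $L$-Lipschitz and let $\eta>0$.*

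(i) *If $F$ is a uniform $P$-function with modulus $\mu$, then any two $\eta$-solutions of $F$ are within distance $(2+L)\eta/\mu$.*

(ii) *If $F$ is a $P_0$-function and $0<\delta\le1$, then any two $\eta$-solutions of $G:=F+\delta I$ are within distance $((2+L)/\delta)^n\eta$.*

*In both cases the solution is unique.*

**Proof.** Let $x,x'$ be the two points and put $d:=x-x'$.

For (i), the product $d_i(F_i(x)-F_i(x'))$ is at most $L\eta\|d\|$ if $|d_i|\le\eta$. Otherwise it is at most $2\eta\|d\|$, by Proposition 2.1(iii). Hence $\mu\|d\|^2\le(2+L)\eta\|d\|$.

For (ii), let $t_j:=((2+L)/\delta)^j\eta$ and suppose that $\|d\|>t_n$. At most $n-1$ of the numbers $|d_i|$ are at most $t_n$. So some interval $(t_j,t_{j+1}]$ with $0\le j<n$ contains none of them.

Let $S:=\{i:|d_i|>t_{j+1}\}$, and let $w\in B$ agree with $x$ on $S$ and with $x'$ elsewhere. Then $w\ne x'$ and $\|w-x\|\le t_j$. The $P_0$ property gives $i\in S$ with $d_i(F_i(w)-F_i(x'))\ge0$. Therefore

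$$\operatorname{sgn}(d_i)(G_i(x)-G_i(x'))\ge\delta|d_i|-Lt_j>2t_j\ge2\eta,$$

which contradicts Proposition 2.1(iii).

Uniqueness follows by letting $\eta\to0$. □

## 3. Properties of the merit function

In this section we determine when a descent direction can be computed from $x$ and $F(x)$ alone. We use the following facts about $\phi:=\phi_{\theta p}$.

**Lemma 3.1** ([16, Section 2]). *The function $\phi$ vanishes exactly when $a\ge0$, $b\ge0$, $ab=0$. It is positively homogeneous and is $C^1$ away from the origin. Both partial derivatives are negative wherever $\phi\ne0$, while $\nabla\phi(1,0)=(0,\theta-2)$ and $\nabla\phi(0,1)=(\theta-2,0)$. The function $\phi^2$ is $C^1$ on $\mathbb R^2$, and its gradient is Lipschitz continuous if $p\ge2$.*

A *merit kernel* is a $C^1$ function $\psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ that vanishes exactly when $x\ge0$, $y\ge0$, $x^Ty=0$. The kernel of $\Psi_{\theta p}$ is $\frac12\sum_i\phi^2(x_i,y_i)$.

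**Definition 3.1.** Let $\mathcal J\subset\mathbb R^{n\times n}$ be nonempty and compact. A merit kernel $\psi$ *admits derivative free descent on $\mathcal J$* if, whenever $\psi(x,y)>0$, there is a vector $d$ such that

$$(\nabla_x\psi(x,y)+J^T\nabla_y\psi(x,y))^Td<0\qquad\text{for all }J\in\mathcal J.$$

This says that $d$ is a descent direction of $\psi(\cdot,F(\cdot))$ at $x$ for every $F$ with $F(x)=y$ and $F'(x)\in\mathcal J$. By separation, such a $d$ exists if and only if the origin lies outside the compact convex set

$$C(x,y):=\{\nabla_x\psi(x,y)+J^T\nabla_y\psi(x,y):J\in\operatorname{conv}\mathcal J\}.$$

**Theorem 3.1.** *Let $\mathcal J$ be nonempty and compact, $p>1$ and $\theta\in(0,1]$. The following are equivalent.*

(a) *Every matrix in $\operatorname{conv}\mathcal J$ is a $P_0$-matrix.*

(b) *The kernel of $\Psi_{\theta p}$ admits derivative free descent on $\mathcal J$.*

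*If $\operatorname{conv}\mathcal J$ contains a $P$-matrix, they are also equivalent to*

(c) *Some merit kernel admits derivative free descent on $\mathcal J$.*

**Proof.** (a)⇒(b). This is the stationarity argument of [11]. Let $\psi(x,y)>0$, $a:=\nabla_x\psi$ and $u:=\nabla_y\psi$. By Lemma 3.1, $u\ne0$, and $a_iu_i>0$ whenever $u_i\ne0$. For $J\in\operatorname{conv}\mathcal J$, choose $i$ with $u_i\ne0$ and $u_i(J^Tu)_i\ge0$. Then $u_i(a+J^Tu)_i>0$, so $0\notin C(x,y)$.

(b)⇒(a). Suppose that $J\in\operatorname{conv}\mathcal J$ has $\det J_{SS}<0$ for an index set $S$. For positive diagonal $D$, the determinant of $J+D$ is negative if $D$ is large outside $S$ and small on $S$. It is positive if $D$ is a large multiple of $I$. Hence $(J^T+D)u=0$ for some positive diagonal $D$ and some $u\ne0$.

The points $(1,0)$ and $(0,1)$ cut the unit circle into two open arcs, and $\phi$ has opposite signs on them. By Lemma 3.1, the ratio $\partial_a\phi/\partial_b\phi$ takes every positive value on each arc. Since $\phi\nabla\phi$ is positively homogeneous, for each $i$ with $u_i\ne0$ there is a point $(x_i,y_i)$ at which $\phi\nabla\phi=(D_{ii}u_i,u_i)$. Put $(x_i,y_i):=(0,0)$ for the other indices. Then $\psi(x,y)>0$ and $0=Du+J^Tu\in C(x,y)$, so (b) fails.

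Clearly (b) implies (c).

(c)⇒(a). Suppose that (a) fails. Move a matrix with a negative principal minor slightly towards a $P$-matrix in $\operatorname{conv}\mathcal J$. This gives $M\in\operatorname{conv}\mathcal J$ whose principal minors are all nonzero and not all positive. Take a minimal $S$ with $\det M_{SS}<0$, pick $k\in S$, and put $T:=S\setminus\{k\}$. Then $c:=\det M_{SS}/\det M_{TT}<0$, where the empty minor is $1$.

Let $\bar x$ and $\bar y$ be the indicator vectors of $T$ and of the complement of $S$. With $e_k$ the $k$th unit vector, define

$$F^t(x):=M(x-\bar x)+\bar y-te_k,\qquad t\ge0.$$

In a small closed ball $U$ around $\bar x$, a solution of the NCP for $F^t$ must have $x_i=0$ for $i\notin S$ and $F^t_i(x)=0$ for $i\in T$. These equations give $F^t_k(x)=cx_k-t$. Hence $\bar x$ is the only solution in $U$ for $t=0$, and there is none for $t>0$.

Now let $\psi$ be any merit kernel. The function $\psi(x,F^0(x))$ vanishes at $\bar x$ and is positive on $\partial U$. For small $t>0$, therefore, $\psi(x,F^t(x))$ attains a positive minimum over $U$ at an interior point $x$. There $0\in C(x,F^t(x))$, so (c) fails. □

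When (a) holds, we can use the common steepest descent direction, as in multicriteria optimization [12]. For the kernel of $\Psi:=\Psi_{\theta p}$, let $-d(x)$ be the element of $C(x,F(x))$ of least Euclidean norm. Fix $\beta,\sigma\in(0,1)$ and set $x^{k+1}:=x^k+t_kd(x^k)$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi(x^k+td(x^k))\le\Psi(x^k)-\sigma t\|d(x^k)\|_2^2. \tag{3.1}$$

**Proposition 3.1.** *Assume* (a), *and let $F$ be $C^1$ on $\mathbb R^n$ with $F'(x)\in\mathcal J$ for all $x$.*

(i) *Every accumulation point of $\{x^k\}$ solves (1.1).*

(ii) *If $p\ge2$ and $\operatorname{conv}\mathcal J$ consists of $P$-matrices, then $\{x^k\}$ converges R-linearly to a solution of (1.1).*

**Proof.** Since $\nabla\Psi(x)\in C(x,F(x))$, we have $\nabla\Psi(x)^Td(x)\le-\|d(x)\|_2^2$. So the line search is finite. The set $C(x,F(x))$ is Hausdorff continuous in $x$, so $d$ is continuous.

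For (i), let $\bar x$ be an accumulation point that does not solve (1.1). Then $d(\bar x)\ne0$ by Theorem 3.1. So (3.1) holds strictly at $\bar x$ for some $t=\beta^j$, and hence holds near $\bar x$. Thus $\Psi$ decreases infinitely often by a fixed amount, which is impossible.

For (ii), write $F(x+td)-F(x)=t\bar Jd$ with $\bar J\in\operatorname{conv}\mathcal J$. The kernel has a Lipschitz gradient, so for a constant $c_1$,

$$\Psi(x+td(x))\le\Psi(x)-(t-c_1t^2)\|d(x)\|_2^2.$$

Hence $t_k\ge\bar t>0$ for all $k$.

Let $\Phi_i:=\phi(x_i,F_i(x))$. Then $-d(x)=(D_a+J^TD_b)\Phi$ for some $J\in\operatorname{conv}\mathcal J$ and diagonal $D_a,D_b$. Each pair $((D_a)_{ii},(D_b)_{ii})$ is a value of $\nabla\phi$ on the unit circle, so it is nonpositive and nonzero.

Every such matrix is nonsingular. Indeed, if it annihilates $v$, then $u:=D_bv$ satisfies $u_i(J^Tu)_i\le0$ for all $i$. Thus $u=0$, then $D_av=0$, and so $v=0$. By compactness, $\|d(x)\|_2^2\ge c_2\Psi(x)$ for some $c_2>0$.

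Now (3.1) gives $\Psi(x^{k+1})\le(1-\sigma\bar tc_2)\Psi(x^k)$ and $\|x^{k+1}-x^k\|_2^2\le\Psi(x^k)/\sigma$. This proves (ii). □

## 4. A derivative free algorithm

The rate in Proposition 3.1 deteriorates with the conditioning of $\mathcal J$. In this section we give an algorithm for which conditioning enters only through a logarithm, and which allows several solutions.

Let $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_s$, where each $\mathcal F_\ell$ is a convex family of $L$-Lipschitz mappings on $B$. The main case is $s=1$. Assume that $\mathcal F$ is of type $(m,\eta,\rho)$, with $0<\eta\le R$ and $\rho>0$. The unknown mapping $F$ belongs to $\mathcal F$. Put

$$\varepsilon_0:=\eta+(1+L)\rho,\qquad h:=\frac{R}{\lceil(1+L)R/\eta\rceil},\qquad V:=B\cap h\mathbb Z^n,\qquad N:=|V|.$$

Then $(1+L)h\le\eta$ and $N\le((3+L)R/\eta)^n$.

A *list* is a tuple $Z=(\ell;z^1,\dots,z^k)$ with $1\le\ell\le s$ and $k\ge0$, where the points $z^i\in V$ have pairwise distances above $\rho$. Its *weight* is $2^k$. Given the set $\mathcal D$ of pairs $(x,F(x))$ observed so far, define

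$$\mathcal F(Z):=\{G\in\mathcal F_\ell:\ G(x)=y\text{ for all }(x,y)\in\mathcal D,\ \ r(z^i,G(z^i))\le\eta\text{ for all }i\}.$$

This family is convex by Proposition 2.1(ii). We use three terms.

- $Z$ is *alive* if $\mathcal F(Z)\ne\emptyset$. By the type assumption, an alive list has $k\le m$.
- $Z$ is *maximal* if it is alive and no list obtained by appending a point to it is alive.
- A pair $(v,y)$ *refutes* $Z$ if no $G\in\mathcal F(Z)$ has $G(v)=y$.

**Algorithm 4.1.**

**Step 0.** Set $\mathcal D:=\emptyset$.

**Step 1.** Let $W^*$ be the total weight of the maximal lists. Choose $v\in V$ such that, for every $y$ with $r(v,y)>\varepsilon_0$, the maximal lists refuted by $(v,y)$ have total weight at least $W^*/(n+1)$.

**Step 2.** Evaluate $F(v)$. If $r(v,F(v))\le\varepsilon_0$, return $v$.

**Step 3.** Add $(v,F(v))$ to $\mathcal D$ and return to Step 1.

**Lemma 4.1.** *The point required in Step 1 always exists.*

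**Proof.** If $F\in\mathcal F_\ell$, the list with label $\ell$ and no points is alive. It extends to a maximal list, so $W^*>0$.

Suppose that the lemma fails. Then every $v\in V$ has a vector $y(v)$ with

$$r(v,y(v))>\varepsilon_0 \tag{4.1}$$

such that the maximal lists refuted by $(v,y(v))$ weigh less than $W^*/(n+1)$.

Triangulate $B$ with vertex set $V$ so that each simplex lies in a grid cube of side $h$. Let $Y$ be the piecewise affine interpolant of the vectors $y(v)$. By Proposition 2.1(iv), $r(\bar x,Y(\bar x))=0$ for some $\bar x\in B$. Let $v^0,\dots,v^n$ be the vertices of a simplex containing $\bar x$, and let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of $\bar x$.

Together, the $n+1$ pairs $(v^j,y(v^j))$ refute maximal lists of weight less than $W^*$. So some maximal list $Z$ is refuted by none of them. Choose $G^j\in\mathcal F(Z)$ with $G^j(v^j)=y(v^j)$. By convexity,

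$$G:=\sum_{j=0}^n\lambda_jG^j\in\mathcal F(Z).$$

We have

$$\|G(v^0)-Y(\bar x)\|\le\sum_{j=0}^n\lambda_j\|G^j(v^0)-G^j(v^j)\|\le Lh.$$

Since $\|v^0-\bar x\|\le h$, Proposition 2.1(i) gives $r(v^0,G(v^0))\le(1+L)h\le\eta$.

If $v^0$ were farther than $\rho$ from every point of $Z$, appending it would give an alive list, with witness $G$. Since $Z$ is maximal, some point $z$ of $Z$ has $\|v^0-z\|\le\rho$. This point is an $\eta$-solution of $G^0$, so

$$r(v^0,y(v^0))=r(v^0,G^0(v^0))\le r(z,G^0(z))+(1+L)\rho\le\varepsilon_0.$$

This contradicts (4.1). □

**Theorem 4.1.** *Let $\mathcal F$ be a union of $s$ convex families of $L$-Lipschitz mappings on $B$, of type $(m,\eta,\rho)$ with $0<\eta\le R$. For every $F\in\mathcal F$, Algorithm 4.1 returns an $(\eta+(1+L)\rho)$-solution after at most*

$$1+2(n+1)\big(\ln(2s)+m\ln(2N)\big)=O\Big(n\log(2s)+mn^2\log\frac{(2+L)R}{\eta}\Big)$$

*evaluations of $F$.*

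**Proof.** Let $W$ be the total weight of all alive lists. Initially

$$W\le s\sum_{k=0}^m(2N)^k\le2s(2N)^m.$$

At all times $W\ge1$, because the empty list with the label of $F$ stays alive.

Every alive list is an initial segment of a maximal list. The initial segments of a list of weight $2^k$ have total weight less than $2\cdot2^k$. Hence $W\le2W^*$.

After Step 3, the refuted lists are no longer alive, and no list has become alive. So $W$ has dropped by at least

$$\frac{W^*}{n+1}\ge\frac{W}{2(n+1)}.$$

If Step 3 is executed $q$ times, then $1\le2s(2N)^me^{-q/(2(n+1))}$. The algorithm makes $q+1$ evaluations in total, which gives the bound. □

**Remark 4.1.** The maximal lists may all be false for the actual mapping, for instance when $F$ has one solution and other members have several. The algorithm makes progress by refuting them all the same.

**Remark 4.2.** The theorem also applies to variational inequalities on a compact convex set $K$, such as a truncated second-order or semidefinite cone. The normal map $N_F(x):=F(\Pi_Kx)+x-\Pi_Kx$ [20] is affine in $F$, so it preserves convexity of families. Its zeros correspond one to one to the solutions. For a uniformly bounded family, $x-N_F(x)$ stays in a fixed cube, on which the residual equals $\|N_F(x)\|$. The Lipschitz and type assumptions are then imposed on the normal maps.

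## 5. Complexity results

Throughout this section $0<\varepsilon\le R$, the algorithms are deterministic, and they know the family and its constants.

**Theorem 5.1.** *Let $\mathcal F$ be a convex family of $L$-Lipschitz mappings on $B$ satisfying* (S) *with $0<\delta\le1$. Then an $\varepsilon$-solution of any $F\in\mathcal F$ can be found with $O(mn^2\log((2+L)R/(\delta\varepsilon)))$ evaluations.*

**Proof.** Take $\rho:=\varepsilon/(2(1+L))$ and $\eta:=\delta\rho/(4(1+L))$, so that $\varepsilon_0\le\varepsilon$. Apply Proposition 2.2 and Theorem 4.1. □

A $P_0$-function can have a continuum of solutions. We therefore regularize it, as in [9].

**Theorem 5.2.** *Let $\mathcal F$ be a convex family of $L$-Lipschitz $P_0$-functions on $B$.*

(i) *An $\varepsilon$-solution $x$ of any $F\in\mathcal F$ can be found with $O(n^3\log((2+L)R/\varepsilon))$ evaluations.*

(ii) *Suppose that (1.1) has a solution in $B$, and that $\|\min\{z,F(z)\}\|>\varepsilon$ for all $z\in B$ with $\|z\|=R$. Then the same point satisfies $\|\min\{x,F(x)\}\|\le\varepsilon$.*

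The hypothesis of (ii) holds for all small $\varepsilon$ if the solution set of (1.1) is nonempty and lies in $[0,R)^n$.

**Proof.** Put

$$\delta:=\frac{\varepsilon}{2R},\qquad Q:=\frac{2+L}{\delta},\qquad\eta:=\varepsilon Q^{-2n-2}.$$

The family $\mathcal F+\delta I$ is convex and $(1+L)$-Lipschitz. By Proposition 2.3(ii), it is of type $(1,\eta,Q^n\eta)$. Theorem 4.1 gives a $(3+L)Q^n\eta$-solution $x$ of $G:=F+\delta I$ after $O(n^3\log Q)$ evaluations.

Let $z$ be the solution of $G$. By Proposition 2.3(ii) and $Q\ge2(2+L)$,

$$\|x-z\|\le(3+L)Q^{2n}\eta\le\frac{\varepsilon}{2(1+L)}. \tag{5.1}$$

Since $r(z,F(z))\le\delta R=\varepsilon/2$, part (i) follows from Proposition 2.1(i).

For (ii), let $x^*\in B$ solve (1.1), so that $\|x^*\|<R$. For $t\in[0,1]$, let $z(t)$ be the solution of

$$G^t(w):=F(w)+\delta(w-tx^*).$$

Proposition 2.3(ii), applied to $F-\delta tx^*$, shows that $z(t)$ is unique. It also shows that $z(t)$ is continuous, since $z(t')$ is a $\delta R|t-t'|$-solution of $G^t$. We have $z(1)=x^*$ and $z(0)=z$.

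Suppose that $\|z(t)\|=R$ for some $t$, and take the largest such $t$. Then $t<1$. For $t'>t$ we have $\min\{z(t'),G^{t'}(z(t'))\}=0$, and by continuity this holds at $t$ as well. Hence $\|\min\{z(t),F(z(t))\}\|\le\delta R<\varepsilon$, contrary to the hypothesis.

So $\|z\|<R$, and $\|\min\{z,F(z)\}\|\le\varepsilon/2$. With (5.1), this proves (ii). □

For uniform $P$-functions the bound improves by a factor of $n$. The convex family may also be partly unknown.

**Theorem 5.3.** *Let $0<\mu\le1$ and $Q:=(2+L)/\mu$.*

(i) *Let $\mathcal F$ be a union of $s$ convex families of $L$-Lipschitz uniform $P$-functions with modulus $\mu$. Then the solution of any $F\in\mathcal F$ can be located within distance $\varepsilon$ with $O(n\log(2s)+n^2\log(QR/\varepsilon))$ evaluations.*

(ii) *Let $F$ be $C^1$ and $L$-Lipschitz. Suppose that $\max_iv_i(Jv)_i\ge\mu\|v\|^2$ for all $v$ and every matrix $J$ whose entries $J_{ij}$ lie in the ranges of $\partial F_i/\partial x_j$ over $B$. Then the solution can be located within distance $\varepsilon$ with $O(n^3\log(nQ)+n^2\log(R/\varepsilon))$ evaluations, without knowing these ranges.*

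**Proof.** For (i), take $\eta:=\varepsilon/Q^3$ and $\rho:=Q\eta$. By Proposition 2.3(i), the family is of type $(1,\eta,\rho)$. Theorem 4.1 gives a $Q^2\eta$-solution, which lies within $Q^3\eta=\varepsilon$ of the solution by the same proposition.

For (ii), round the endpoints of each range outwards to multiples of $\mu/(2n)$. Every matrix in the enlarged interval matrix satisfies the assumed inequality with $\mu/2$. The ranges lie in $[-L,L]$, so at most $s=(4nL/\mu+3)^{2n^2}$ interval matrices can arise in this way.

For each of them, consider the $L$-Lipschitz $C^1$ mappings with Jacobian in that interval matrix. They form a convex family, and integration along segments shows that they are uniform $P$-functions with modulus $\mu/2$. Now apply (i). □

The next families have no $P_0$ structure, and the determinant of the Jacobian may change sign.

**Corollary 5.1.** *Let $B=U_1\cup\dots\cup U_m$ and $0<\mu\le1$. Let $\mathcal J_1,\dots,\mathcal J_m$ be convex sets of matrices with $\|Jv\|\ge\mu\|v\|$ for all $v$. Suppose that $F$ is $L$-Lipschitz, that $I-F$ maps $B$ into itself, and that*

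$$F(x)-F(x')\in\mathcal J_j(x-x')\qquad\text{for all }j\text{ and all }x,x'\in U_j.$$

*Then a point with $\|F(x)\|\le\varepsilon$ can be found with $O(mn^2\log((2+L)R/(\mu\varepsilon)))$ evaluations.*

**Proof.** These mappings form a convex family, and $r(x,F(x))=\|F(x)\|$. Among $m+1$ $\eta$-solutions, two lie in the same $U_j$ and so are within distance $2\eta/\mu$. Apply Theorem 4.1 with $\eta:=\mu\varepsilon/(2(2+L))$ and $\rho:=2\eta/\mu$. □

For $m=1$, the condition on $\mathcal J_1$ is a global form of the one in Clarke's inverse function theorem [5].

We now show that convexity cannot be omitted, even for $m=1$ and $n=2$. The construction is a simple version of the hidden path of [15].

**Proposition 5.1.** *For every integer $k\ge2$ there is a family of $17k^3$-Lipschitz mappings on $[0,1]^2$, of type $(1,\eta,34k^3\eta)$ for every $\eta>0$, on which any deterministic algorithm needs at least $k-1$ evaluations to find a $1/(300k^5)$-solution.*

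For a convex family with these constants, Theorem 4.1 would give $O(\log k)$ evaluations.

**Proof.** Let $\tau:=1/(16k)$ and $b(u):=\max\{0,1-|u|/\tau\}$. Let $\gamma$ be the continuous function that equals $1/2$ on $(-\infty,0]$, is affine between consecutive points $j/k$, and is constant on $[1,\infty)$. Its values $\gamma_j:=\gamma(j/k)$, $1\le j\le k$, are chosen among the $2k+1$ multiples of $4\tau$ in $[1/4,3/4]$. Define

$$A(t,w):=(t,w-\gamma(t)),\qquad E(t,u):=(t-b(u),u),\qquad F:=A^{-1}\circ E\circ A-(0,\tfrac12).$$

The maps $A^{\pm1}$ are $k$-Lipschitz and $E^{\pm1}$ are $17k$-Lipschitz. So $F$ and $F^{-1}$ are $17k^3$-Lipschitz. Writing $b=b(w-\gamma(t))$, we have

$$(t,w)-F(t,w)=\big(b,\ \tfrac12+\gamma(t)-\gamma(t-b)\big)\in[0,1]^2. \tag{5.2}$$

Hence $r(x,F(x))=\|F(x)\|$, and the family has the stated type. The zero of $F$ is $(1,\gamma_k)$. By the Lipschitz bounds, every $1/(300k^5)$-solution satisfies

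$$t>1-1/k,\qquad|w-\gamma(t)|<\tau. \tag{5.3}$$

Choose the $\gamma_j$ independently and uniformly. Call the $j$th query $(t,w)$ *lucky* if $t>j/k$ and $|w-\gamma(t)|<\tau$. By (5.2), a $j$th query that is not lucky either has $t\le j/k$, and its answer is determined by $\gamma_1,\dots,\gamma_j$, or receives the answer $(t,w-\frac12)$. So until a lucky query occurs, the $j$th query equals a fixed function of $\gamma_1,\dots,\gamma_{j-1}$.

If $t>j/k$, then $\gamma(t)$ is a convex combination in which some $\gamma_i$ with $i\ge j$ has coefficient at least $1/2$. Given the other values, the query is lucky only if $\gamma_i$ lies in an open interval of length $4\tau$. Such an interval contains at most one admissible value. Thus the $j$th query is the first lucky one with probability at most $1/(2k+1)$.

It follows that for some $\gamma$, none of the first $k-1$ queries is lucky. By (5.3), none of them is a $1/(300k^5)$-solution. Treating the output as one more query proves the claim. □

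**Remark 5.1.** The factor $m$ in Theorem 4.1 cannot be replaced by $m^{1-c}$ for any fixed $c>0$, whatever the dependence on $n$. Fix $n\ge2$ and $L$, and consider the $L$-Lipschitz mappings $F$ for which $I-F$ maps $[0,1]^n$ into itself. This family is convex and of type $(\lceil1/\rho\rceil^n,\eta,\rho)$, so we may take $m=O(\varepsilon^{-n})$. Chen and Deng [3] proved that deterministic algorithms need $\Omega(\varepsilon^{-(n-1)})$ evaluations on it. It suffices to take $n>1/c$.

**Remark 5.2.** We do not settle the dependence on $n$. For nonexpansive self-maps of the unit cube in the maximum norm, a case of Example 2.1(b), $O(n\log(1/\varepsilon))$ evaluations suffice [4]. In the same case $\Omega(n\log(1/\varepsilon)/\log n)$ are necessary when $\varepsilon\le n^{-1-a}$ for a fixed $a>0$ [8]. Our general bounds do not improve on such specialized ones.

**Remark 5.3.** A family with one member is convex. A polynomial time version of Theorem 4.1 for all families would therefore solve explicitly given problems with a stably unique solution, including linear complementarity problems with a $P$-matrix. See [13] for evidence that unique equilibria can be hard to compute.

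## 6. Conclusions

For a known convex family of uniformly Lipschitz mappings on a box, we bounded the number of evaluations needed to find an approximate solution. The bound is linear in a stable count of solutions, quadratic in the dimension and logarithmic in the other parameters. It yields a polynomial bound for every convex family of uniformly Lipschitz $P_0$-functions. The convex hull of the Jacobians also decides whether the merit functions of [16] admit derivative free descent.

Three questions remain open:

- What is the optimal power of $n$ for convex families of $P_0$-functions?
- For which families can Step 1 of Algorithm 4.1 be carried out efficiently?
- Do polynomially many evaluations suffice when the Jacobians lie in a completely unknown convex set of $P$-matrices? Theorem 5.3(ii) settles this only for interval matrices with a known modulus.
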